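# Amortized Conic Descent and Memory-efficient Optimization Beyond the Trace Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Conic descent minimizes a smooth convex function over a cone with error $2L\|x^\star\|^2/(k+2)$, provided that it can minimize linear functions over the unit ball of the same norm within the cone. On the positive semidefinite cone, this requirement confines memory-efficient implementations to the trace norm. We show that, on any cone, a weaker oracle that is correct only on average is enough. For the positive semidefinite cone we build such an oracle in linear memory, for every absolute norm of positive semidefinite measurements. The trace of the solution then enters the error only at order $1/k^3$. For phase retrieval in dimension $n$, the number of iterations for relative error $\delta$ drops from $O(n/\delta)$ to $O(1/\delta+(n\log^2 n/\delta)^{1/3})$, with the same bound on the cost per iteration up to logarithms. We give a nearly matching lower bound for each term of the rate.

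## 1 Introduction

This paper concerns the problem

$$
\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & x\in K,\end{array}\tag{1}
$$

where $K$ is a closed convex cone and $f$ is convex and differentiable. We assume that there is a solution $x^\star$, with value $p^\star<f(0)$, and that $f$ attains its minimum on every ray in $K$. Smoothness is needed only along the cone: for some seminorm $\|\cdot\|$,

$$
f(x+\theta v)\le f(x)+\theta\nabla f(x)^Tv+\tfrac L2\theta^2\|v\|^2\quad\text{whenever }\theta\in\mathbf R\text{ and }x,\,v,\,x+\theta v\in K.\tag{2}
$$

This holds if $\nabla f$ is $L$-Lipschitz with respect to $\|\cdot\|$.

The main theorem of Duchi, Hinder, Naber, and Ye [7] says that their conic descent method (CD) satisfies

$$
f(x_k)-p^\star\le\frac{2L\|x^\star\|^2}{k+2}.\tag{3}
$$

The norm in (3) is not a free choice, because each iteration minimizes a linear function over $\{v\in K\mid\|v\|\le1\}$. A norm that makes $L\|x^\star\|^2$ small may make this subproblem as hard as (1). Our aim is to obtain the rate of a good norm without solving its subproblem.

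**Prior work on projection-free methods for cones** Methods with $O(1/k)$ rates appear in [10, 16]. Li and Giannakis [15] add momentum to CD and subtract a nonnegative, trajectory-dependent quantity from (3), leaving the a priori bound unchanged. Braun, Pokutta, and Zink [4] replace linear minimization by a weak separation oracle, which either finds a good direction or certifies that no much better one exists. Their method is the closest relative of our Algorithm 1. The difference is that none of our negative answers has to be correct individually.

**The positive semidefinite cone** On $\mathbf S^n_+$, the methods of [7, 15, 21] use the trace norm, for which the subproblem is an eigenvector computation, and they store only a sketch of the iterate. Their guarantee is $O(L_{\rm tr}(\mathbf{tr}\,X^\star)^2/k)$, where $L_{\rm tr}$ is the smoothness constant in the trace norm. Linear convergence is known under further regularity assumptions, for methods that store a factorization of the iterate; see [8].

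Our oracle uses matrix multiplicative weights with random sketches of the exponential [2, 6]. It exploits positivity of the measurements, as do solvers for positive semidefinite programs [1] and randomized rank reduction [20]. Related tools give nearly dimension-free iteration counts for linear objectives with diagonal or similar constraints [5, 14]. Those analyses measure residuals in $\ell_1$-type norms, which are comparable to the trace on the cone. We treat smooth objectives and norms that can be far smaller than the trace.

A $1/k^3$ rate, up to logarithms, was recently obtained for Euclidean-smooth functions on the $\ell_1$ ball [17]; see also [18]. That work counts gradient evaluations and does not limit memory or rank.

**Contributions**

- We extend (3), up to a constant factor and a logarithmic start-up period, to an *amortized* oracle on an arbitrary cone (Theorem 1). The method needs neither $L$ nor a bound on $x^\star$.
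- We implement this oracle on $\mathbf S^n_+$ with the memory bound of [7], for a class of norms that includes the trace (Theorem 2). The resulting error is
$$
O\!\left(\frac{L\|X^\star\|^2}{k}+\frac{L(\mathbf{tr}\,X^\star)^2\log^2n}{k^3}\right).
$$
- For phase retrieval and matrix completion, the two applications in [7], this lowers the iteration bound by a factor polynomial in $n$. On some phase retrieval instances CD needs $\Omega(n)$ iterations and our method needs $\tilde O(n^{1/3})$.
- Up to logarithms, the first term is necessary for low-rank outputs and the second for deterministic first-order methods (Theorem 3).

Nothing is gained when the trace norm is already the best norm for $f$. Our absolute constants are large, and we report no experiments.

**Notation** We write $\langle A,X\rangle=\mathbf{tr}(AX)$, $\|\cdot\|_{\rm op}$ for the operator norm, $\|\cdot\|_{S_1}$ for the trace norm, and $a_+=\max\{a,0\}$. The adjoint of a linear map $\mathcal B$ is $\mathcal B^*$. A norm $\nu$ on $\mathbf R^m$ is *absolute* if it depends only on the absolute values of the entries. Such a norm is monotone on $\mathbf R^m_+$ and has a nonnegative subgradient at each point of $\mathbf R^m_+$. The notation $\tilde O$ hides logarithmic factors.

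## 2 Algorithm

An exact solution of the CD subproblem for a vector $c$ gives one of two things. Either it is a point $v\in K$ with $\|v\|\le1$ and $c^Tv\le-1$, or it proves that $-c^Tx\le\|x\|$ on $K$. We ask for the second conclusion only after summing over calls, and we allow an additive error.

**Definition.** Let $\alpha\ge1$ and $\rho:K\to\mathbf R_+$. An *$(\alpha,\rho)$-amortized oracle* receives vectors $c_1,c_2,\dots$ in sequence. On input $c_t$, it either returns $v_t\in K$ with $\|v_t\|\le1$ and $c_t^Tv_t\le-1$, or it *passes*. For every $k$, the set $\mathcal P_k$ of passes among the first $k$ calls must satisfy

$$
-\sum_{t\in\mathcal P_k}c_t^Tx\le\alpha|\mathcal P_k|\,\|x\|+\rho(x)\quad\text{for all }x\in K.\tag{4}
$$

The exact subproblem is the case $\alpha=1$, $\rho=0$. When $\rho>0$, the oracle may pass even though an excellent direction exists. Algorithm 1 compensates by adjusting a scale $\beta_k$, so that about half of the calls return a direction.

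---
**Algorithm 1** Amortized conic descent

1. Set $x_1=0$ and choose any $\beta_1>0$.
2. For $k=1,2,3,\dots$:
   - Find $\eta_k\in\operatorname{argmin}_{\eta\ge0}f(\eta x_k)$.
   - Submit $c_k=\beta_k\nabla f(\eta_kx_k)$ to the oracle.
   - If it returns $v_k$, find $\theta_k\in\operatorname{argmin}_{\theta\ge0}f(\eta_kx_k+\theta v_k)$, and set $x_{k+1}=\eta_kx_k+\theta_kv_k$ and $\beta_{k+1}=\beta_k/2$.
   - If it passes, set $x_{k+1}=\eta_kx_k$ and $\beta_{k+1}=2\beta_k$.
   - Optionally, replace $x_{k+1}$ by any feasible point with no larger objective value.
---

The rescaling, the line search, and the optional greedy step are taken from [7]. All iterates are feasible, and their objective values never increase.

## 3 Theory

Theorem 1 shows that the additive error in (4) costs only $O(1/k^3)$. Its proof is in Appendix A.

**Theorem 1.** *Suppose that (2) holds, and let $k_0=\lceil|\log_2(2L\|x^\star\|\beta_1)|\rceil$. With an $(\alpha,\rho)$-amortized oracle, Algorithm 1 satisfies*

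$$
f(x_{k+1})-p^\star\le\frac{45L}{k}\left(\alpha\|x^\star\|+\frac{2\rho(x^\star)}{k}\right)^2\quad\text{for all }k\ge\max\{1,10k_0\}.
$$

The initial scale thus affects only a logarithmic number of iterations.

**Variant without exact searches** If $L$ is known, the line search can be replaced by $\theta_k=1/(L\beta_k)$. The rescaling can be replaced by any $\eta_k\ge0$ with

$$
f(\eta_kx_k)\le f(x_k),\qquad\nabla f(\eta_kx_k)^T(\eta_kx_k)\le\gamma,\tag{5}
$$

where $\gamma\ge0$ is fixed. The bound of Theorem 1 then increases by $\gamma$. Appendix A covers this variant too.

## 4 Memory-efficient optimization over the positive semidefinite cone

Let $K=\mathbf S^n_+$. We consider seminorms

$$
\|X\|=\nu(\mathcal B(X)),\qquad\mathcal B(X)=(\langle B_1,X\rangle,\dots,\langle B_m,X\rangle),\qquad B_i\succeq0,\tag{6}
$$

where $\nu$ is an absolute norm. We assume that $\sum_iB_i\succ0$, and scale $\nu$ so that, for a known $\omega\ge1$,

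$$
\mathbf{tr}\,X/\omega\le\|X\|\le\mathbf{tr}\,X\quad\text{for all }X\succeq0.\tag{7}
$$

The trace-norm setting of [7] is the case $m=1$, $B_1=I$. For general $\mathcal B$, the CD subproblem is a semidefinite program. Algorithm 2 avoids it and needs only one value and one subgradient of $\nu$ per call.

Fix a failure probability $\zeta\in(0,1)$, and let $\kappa=1+\log n$ and $T=\lceil\kappa\omega\rceil$.

---
**Algorithm 2** Oracle for $\mathbf S^n_+$, on its $t$th input $C$. The state $\Theta$ is initially $0$.

1. Set $Y=\Theta-C/4$. Let $P$ be the polynomial approximation to a multiple of $e^{Y/2}$ specified in Appendix B.
2. Set $s=\lceil500\log((m+3)t(t+1)/\zeta)\rceil$. Form $q_j=Pu_j$ for independent standard normal vectors $u_1,\dots,u_s$.
3. Set $y=\sum_j\mathcal B(q_jq_j^T)$, and find a subgradient $w\ge0$ of $\nu$ at $y$.
4. Set $V=\nu(y)^{-1}\sum_{j:\,q_j^TCq_j<0}q_jq_j^T$.
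5. If $\langle C,V\rangle\le-1$, return $V$ and leave $\Theta$ unchanged.
6. Otherwise, pass and set $\Theta=Y-\mathcal B^*(w)$. After every $T$th pass, reset $\Theta=0$.
---

When the samples fail to give a good direction, subtracting $\mathcal B^*(w)$ cancels any increase in $\mathbf{tr}\,e^\Theta$ caused by $C$. This keeps $\Theta\preceq\kappa I$, which yields (4). Appendix B gives the details.

**Theorem 2.** *Suppose that (2), (6), and (7) hold. With probability at least $1-\zeta$, Algorithm 1 with the oracle of Algorithm 2 satisfies*

$$
f(X_{k+1})-p^\star\le\frac{2880L}{k}\left(\|X^\star\|+\frac{(1+\log n)\,\mathbf{tr}\,X^\star}{k}\right)^2\quad\text{for all }k\ge\max\{1,10k_0\}.
$$

*Suppose also that $\|\nabla f(X)\|_{\rm op}\le\Gamma$ whenever $X\succeq0$ and $f(X)\le f(0)$. On the same event, each iteration that starts with error at least $\epsilon$ uses*

$$
\tilde O\left(\sqrt{\omega+\omega\Gamma\|X^\star\|/\epsilon+\beta_1\Gamma}\right)\tag{8}
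$$

*matrix-vector products with $Y$ or $C$.*

The algorithm does not need to know $\Gamma$. For comparison, the Lanczos bound for one sufficiently accurate CD subproblem is $\tilde O(\sqrt{\Gamma\,\mathbf{tr}\,X^\star/\epsilon})$ products. One can also take an ordinary CD iteration as the greedy step. The one-step recursion behind (3) is unaffected by additional descent, so (3) in the trace norm and Theorem 2 then hold together.

**Memory** As in [7], suppose that $f(X)=h(\mathcal G(X))$, where the linear map $\mathcal G$ has $O(m)$ components. Then $C$, $\Theta$, and $Y$ all have the form $\mathcal G^*(a)+\mathcal B^*(a')$ and are stored through their coefficients. Following [7, 21], we keep only $\mathcal G(X_k)$ and a sketch $X_k\Omega$ with $\Omega\in\mathbf R^{n\times r}$.

The vectors $q_j$ are generated one at a time. Each is added into running sums for $y$, $\mathcal G(V)$, and $V\Omega$, and then discarded. The total memory is $O(m+nr)$, and the sketch reconstruction in [7] applies unchanged. Without greedy steps, $X_{k+1}$ has rank $O(k\log(2mk/\zeta))$.

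### 4.1 Examples

**Phase retrieval** With $\ell$ masks, the model in [7] has unit vectors $a_1,\dots,a_{\ell n}$ satisfying $\sum_ia_ia_i^T=\ell I$. The objective is

$$
f(X)=\|\mathcal A(X)-b\|_2^2+\tau\,\mathbf{tr}\,X,\qquad\mathcal A(X)_i=a_i^TXa_i,\qquad\tau\ge0.
$$

Take $\|X\|=\|\mathcal A(X)\|_2/\sqrt\ell$, so that $L=2\ell$. For $X\succeq0$, the entries of $\mathcal A(X)$ lie in $[0,\mathbf{tr}\,X]$ and sum to $\ell\,\mathbf{tr}\,X$. This gives (7) with $\omega=\sqrt n$. The identity $\langle\nabla f(X^\star),X^\star\rangle=0$ implies $\|\mathcal A(X^\star)\|_2\le\|b\|_2$. Theorem 2 therefore gives, for every $b$ and $\tau$,

$$
f(X_{k+1})-p^\star\le\frac{5760\|b\|_2^2}{k}\left(1+\frac{\kappa\sqrt n}{k}\right)^2.
$$

The same estimates turn (3), in the trace norm, into $4n\|b\|_2^2/(k+2)$.

Consider the target error $\epsilon=\delta\|b\|_2^2$, and take $\beta_1=1/(\sqrt\ell\|b\|_2)$. Unless $X=0$ already meets the target, we have $\delta\|b\|_2^2\le f(0)-p^\star\le\|\mathcal A(X^\star)\|_2^2$, so $k_0=O(\log(2/\delta))$. Also, $\|\mathcal A^*(y)\|_{\rm op}\le\sqrt\ell\|y\|_2$, and $\tau\le2\sqrt\ell\|b\|_2$ because $0$ is not optimal. We may therefore take $\Gamma=4\sqrt\ell\|b\|_2$. Up to logarithms, the guarantees compare as follows.

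| | Iterations | Products per iteration | Memory |
|---|---|---|---|
| CD [7, 15] | $n/\delta$ | $n^{1/4}\delta^{-1/2}$ | $\ell n+nr$ |
| Theorem 2 | $1/\delta+(n/\delta)^{1/3}$ | $n^{1/4}\delta^{-1/2}$ | $\ell n+nr$ |

The factor $n$ for CD does not come from a loose analysis. Take $\ell=1$, $\tau=0$, and distinct $b_i\in[1,2]$, so that $p^\star=0$. Every gradient is diagonal in the orthonormal basis $(a_i)$. Call $i$ unused if $a_i^TXa_i=0$. Unused indices have the distinct eigenvalues $-2b_i$, so each eigenvector step uses at most one new index. After $k\le n/2$ iterations, CD without greedy steps has error at least $n/2\ge\|b\|_2^2/8$. Our method gets below this error in $O(n^{1/3}\log^{2/3}n)$ iterations.

**Positive semidefinite matrix completion** Let $f(X)=\sum_{(i,j)\in\mathcal I}(X_{ij}-b_{ij})^2$, with at most $d\le n$ observations in each row and column. Take $\|X\|=\nu(\mathbf{diag}\,X)$, where

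$$
\nu(y)=\min_{y'+y''=y}\big(\|y'\|_1+\sqrt d\,\|y''\|_2\big)=\max\{w^Ty\mid\|w\|_\infty\le1,\ \|w\|_2\le\sqrt d\}.
$$

A maximizing $w$ can be found by sorting, and (7) holds with $\omega=\sqrt{n/d}$.

Let $A$ be the zero-one matrix of $\mathcal I$. Its rows and columns have Euclidean norm at most $\sqrt d$, and $\|A\|_{\rm op}\le d$. If $V\succeq0$ has diagonal $y=y'+y''$, then

$$
\sum_{(i,j)\in\mathcal I}V_{ij}^2\le y^TAy\le\|y'\|_1^2+2\sqrt d\,\|y'\|_1\|y''\|_2+d\|y''\|_2^2.
$$

Hence (2) holds with $L=2$. Writing $\mu=n\|\mathbf{diag}\,X^\star\|_2^2/(\mathbf{tr}\,X^\star)^2$, we obtain

$$
f(X_{k+1})-p^\star\le\frac{5760(\mathbf{tr}\,X^\star)^2}{k}\left(\sqrt{\frac{\mu d}{n}}+\frac\kappa k\right)^2.
$$

In contrast, a single observation forces $L_{\rm tr}\ge1/2$, so the right side of (3) in the trace norm is at least $(\mathbf{tr}\,X^\star)^2/(k+2)$. When the diagonal of $X^\star$ is spread out, so that $\mu=O(1)$, the leading term improves by a factor of order $n/d$.

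### 4.2 Lower bounds

Each term in Theorem 2 has its own obstruction. Part (a) below uses the familiar rank argument for conditional gradient methods [12], and part (b) uses the local smoothing technique of [9]. The proofs are in Appendix C.

In part (b), $f(X)=h(\mathbf{diag}\,X)$ and $\|X\|=\nu(\mathbf{diag}\,X)$. A *query* at $y\in\mathbf R^n_+$ returns $h(y)$, $\nabla h(y)$, $\nu(y)$, and a subgradient of $\nu$ at $y$.

**Theorem 3.** *Let $k\ge1$.*

*(a) There is an instance of (2), (6), and (7), with $n=2k$ and $m=2n^2$, on which every feasible $X$ of rank at most $k$ has error at least $L\|X^\star\|^2/(8k+4)$.*

*(b) Let $n=k+2$ and $\sigma\in(0,1]$. For every deterministic method making $k$ queries, there is an instance with $L=1$, $\mathbf{tr}\,X^\star=1$, and $\|X^\star\|=\sigma=1/\omega$ on which its feasible output has error at least $\min\{\sigma^2/16,\ 1/(960n^3\log n)\}$.*

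With $\sigma=k^{-3/2}$, the term $L\|X^\star\|^2/k$ equals $k^{-4}$, while the lower bound is $k^{-3}$ up to a logarithm. On these diagonal instances our method has a deterministic version that uses $O(\log k)$ queries per iteration (Appendices A and B). The exponent $3$ is therefore sharp in this model.

## Broader Impact

This work is theoretical. It lowers the provable cost of solving large semidefinite relaxations with little memory.

## A Proof of Theorem 1

We work under (5), which exact rescaling satisfies with $\gamma=0$. Fix $k$, and write $N=\|x^\star\|$, $\rho=\rho(x^\star)$, and $g_t=\nabla f(\eta_tx_t)$. Define

$$
e_t=f(\eta_tx_t)-p^\star-\gamma\quad(t\le k),\qquad e_{k+1}=f(x_{k+1})-p^\star-\gamma.
$$

This sequence is nonincreasing, and we may assume that $e_{k+1}>0$.

Optimality gives $\nabla f(x^\star)^Tx^\star=0$. Applying (2) with $x=v=x^\star$ and $\theta=-1$ shows that

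$$
e_1\le f(0)-p^\star\le LN^2/2.\tag{9}
$$

In particular, $N>0$. Inequality (9) proves the theorem for $k\le90$, so assume that $k>90$.

**Passes.** Convexity and (5) give $-g_t^Tx^\star\ge e_t$. By (4),

$$
\sum_{t\in\mathcal P_k}\beta_te_t\le\alpha|\mathcal P_k|N+\rho.\tag{10}
$$

**Moves.** Call iteration $t$ a *move* if the oracle returns a direction. Then $g_t^Tv_t\le-1/\beta_t$, and (2) with $\theta=1/(L\beta_t)$ gives

$$
e_t-e_{t+1}\ge\frac1{2L\beta_t^2}.\tag{11}
$$

Let $\bar\beta=1/(2LN)$. By (9) and (11), every move has $\beta_t\ge2\bar\beta$.

**Matching moves with passes.** Go through the first $k$ iterations in order. Match each move to the most recent earlier pass that is still unmatched, if there is one. If a pass $t'$ is matched to a move $t$, the iterations between them are matched among themselves. Hence $\beta_t=2\beta_{t'}$.

The unmatched iterations consist of some number $u\ge0$ of moves, followed by some passes. Their scales are, respectively,

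$$
\beta_1,\ \beta_1/2,\ \dots,\ 2^{1-u}\beta_1\qquad\text{and}\qquad2^{-u}\beta_1,\ 2^{1-u}\beta_1,\ \dots.
$$

If $u\ge1$, the last unmatched move shows that $2^{-u}\beta_1\ge\bar\beta$. Then $u\le k_0$, and every unmatched pass has scale at least $\bar\beta$. If $u=0$, at most $k_0$ unmatched passes have scale below $\bar\beta$.

Let $a$ be the number of matched pairs, and let $w$ be the number of unmatched passes with scale at least $\bar\beta$. In both cases,

$$
2a+w\ge k-k_0\ge0.9k.
$$

**The case $w>k/10$.** Here $w\ge10$, so $2^w-1\ge10w^2\ge k^2/10$. The scales of these $w$ passes sum to at least $(2^w-1)\bar\beta$. By (10),

$$
e_{k+1}\le\frac{2LN(\alpha kN+\rho)}{2^w-1}\le\frac{20L}{k}\Big(\alpha N+\frac\rho k\Big)^2.
$$

**The case $w\le k/10$.** Here $a\ge0.4k$, and so $|\mathcal P_k|\le0.6k$. For a matched pair $(t',t)$, inequality (11) and $e_t\le e_{t'}$ give

$$
\frac1{e_{t+1}}-\frac1{e_t}\ge\frac{e_t-e_{t+1}}{e_t^2}\ge\frac1{8L(\beta_{t'}e_{t'})^2}.
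$$

Positive numbers $b_1,\dots,b_a$ satisfy $\sum_ib_i^{-2}\ge a^3/(\sum_ib_i)^2$, by Jensen's inequality. Since $1/e_t$ is nondecreasing, summing over the pairs and using (10) yields

$$
e_{k+1}\le\frac{8L(0.6\alpha kN+\rho)^2}{(0.4k)^3}\le\frac{45L}{k}\Big(\alpha N+\frac{2\rho}k\Big)^2.\qquad\square
$$

**Cost of the variant.** Let $\gamma>0$ and $\phi(\eta)=f(\eta x_t)$. If $\phi'(1)\le\gamma$, take $\eta_t=1$. Otherwise, if $\phi'(0)\ge0$, take $\eta_t=0$. In the remaining case, bisect $[0,1]$ on the sign of $\phi'$ until the right endpoint satisfies $0\le\phi'\le\gamma$, and take that endpoint. Each choice satisfies (5).

By (2), $\phi'$ is $L\|x_t\|^2$-Lipschitz. With $\theta_t=1/(L\beta_t)\le N$ and no greedy steps, we have $\|x_t\|\le kN$. For $\gamma=LN^2/k$, each iteration therefore needs $O(\log k)$ gradient evaluations.

## B Proof of Theorem 2

**The matrix $P$.** We use two published facts.

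1. Let $A\succ0$ and $\varepsilon\in(0,1)$. After $j$ Lanczos steps from a uniformly random unit vector, the estimate $\xi\le\lambda_{\max}(A)$ satisfies $\xi\ge(1-\varepsilon)\lambda_{\max}(A)$, except with probability at most $1.648\sqrt n\,e^{-\sqrt\varepsilon(2j-1)}$ [13].
2. For $b>0$ and $\delta\in(0,1/2]$, there is an explicit polynomial of degree $O(\sqrt{\max\{b,\log(1/\delta)\}\log(1/\delta)})$ that is within $\delta$ of $e^{-x}$ on $[0,b]$ [19, Theorem 4.1].

Both the Lanczos estimate and the product of this polynomial with a vector are computed by three-term recurrences, in $O(n)$ memory.

At call $t$, let $\zeta_t=\zeta/((m+3)t(t+1))$. Apply the first fact to $I+Y^2+C^2$ with $\varepsilon=1/2$, and set $M=\sqrt{2\xi}$. Apply it again to $Y+MI$ with $\varepsilon=1/(2M)$, and use the new estimate $\xi'$ to set $\hat\lambda=\xi'-M+1$. With $\tilde O(\sqrt M)$ products, and except with probability $2\zeta_t$, we have

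$$
1+\max\{\|Y\|_{\rm op},\|C\|_{\rm op}\}^2\le M^2\le2(1+\|Y\|_{\rm op}^2+\|C\|_{\rm op}^2),\qquad0\le\hat\lambda-\lambda_{\max}(Y)\le1.
$$

Let $\pi$ be the polynomial from the second fact, with $b=M+1$ and $\delta=1/(9nMt(t+1))$. Define

$$
P=\pi\big((\hat\lambda I-Y)/2\big),\qquad Z=\frac{e^Y}{\mathbf{tr}\,e^Y},\qquad\tilde Z=\frac{P^2}{\mathbf{tr}\,e^{Y-\hat\lambda I}}.
$$

Then $P\ne0$, $\|P^2-e^{Y-\hat\lambda I}\|_{\rm op}\le3\delta$, and $\mathbf{tr}\,e^{Y-\hat\lambda I}\ge1/e$. Hence

$$
\|Z-\tilde Z\|_{S_1}\le9n\delta=\frac1{Mt(t+1)}.\tag{12}
$$

**Sampling.** The fourth-moment estimate in the next proof also appears in [11].

**Lemma 1.** *Let $q_1,\dots,q_s$ be independent $\mathcal N(0,\tilde Z)$ vectors, let $B\succeq0$, and let $A$ be symmetric. Each of the inequalities*

$$
\sum_jq_j^TBq_j\le\tfrac54s\langle B,\tilde Z\rangle,\qquad\sum_j(q_j^TAq_j)_+\ge\tfrac12s\langle A,\tilde Z\rangle
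$$

*fails with probability at most $e^{-s/500}$.*

*Proof.* Each quadratic form is distributed as $\xi=\sum_ia_iz_i^2$, with independent standard normal $z_i$. Its mean $\mu=\sum_ia_i$ is the corresponding inner product. Both claims are trivial if $\mu\le0$, so assume that $\mu>0$.

For the first claim, all $a_i\ge0$. Jensen's inequality gives $\mathbf E\,e^{\xi/(10\mu)}\le\mathbf E\,e^{z_1^2/10}=(5/4)^{1/2}$. By Markov's inequality, the failure probability is at most $e^{-s/8}(5/4)^{s/2}\le e^{-s/500}$.

For the second claim, the variance of $\xi$ is $\sigma^2=2\sum_ia_i^2$, and

$$
\mathbf E(\xi-\mu)^4=3\sigma^4+48\sum_ia_i^4\le15\sigma^4.
$$

Hölder's inequality gives $\mathbf E|\xi-\mu|\ge\sigma/\sqrt{15}$. Thus $\mathbf E\,\xi_+\ge\mathbf E(\xi-\mu)_+\ge\sigma/\sqrt{60}$. Since also $\mathbf E\,\xi_+\ge\mu$,

$$
\mathbf E\,\xi_+^2\le\mu^2+\sigma^2\le61(\mathbf E\,\xi_+)^2.
$$

For $\lambda\ge0$, we have $\mathbf E\,e^{-\lambda\xi_+}\le\exp(-\lambda\mathbf E\,\xi_++\lambda^2\mathbf E\,\xi_+^2/2)$. Take $\lambda=\mathbf E\,\xi_+/(2\mathbf E\,\xi_+^2)$. By Markov's inequality, the sum falls below $\frac s2\mathbf E\,\xi_+$ with probability at most $e^{-s/488}$. As $\mathbf E\,\xi_+\ge\mu$, the claim follows. $\square$

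Multiplying all $q_j$ by a common positive number changes neither $V$ nor the set of subgradients at $y$. We may therefore take their covariance to be $\tilde Z$.

Conditionally on the past and on $P$, apply Lemma 1 to $B_1,\dots,B_m$ and to $A=-C$. Including the two Lanczos runs, call $t$ has $m+3$ failure events, each of probability at most $\zeta_t$. Their total probability over all calls is at most $\zeta$. Assume from now on that none occurs.

**Returned directions.** By (7) and $P\ne0$, we have $\nu(y)>0$ almost surely. Also, $V\succeq0$ and $0\le\mathcal B(V)\le y/\nu(y)$ entrywise. Monotonicity of $\nu$ gives $\|V\|\le1$.

**Passes.** Let $D=\mathcal B^*(w)$. For $X\succeq0$, we have $0\le\langle D,X\rangle\le\|X\|\le\mathbf{tr}\,X$, so $0\preceq D\preceq I$. On a pass,

$$
\tfrac12s\langle-C,\tilde Z\rangle\le\sum_j(-q_j^TCq_j)_+<\nu(y)=w^Ty\le\tfrac54s\langle D,\tilde Z\rangle.
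$$

It follows that

$$
\langle\tfrac14C+\tfrac58D,\tilde Z\rangle\ge0.\tag{13}
$$

The function $\Phi(A)=\log\mathbf{tr}\,e^A$ is convex, with $\nabla\Phi(Y)=Z$. Hence $\Phi(Y)\le\Phi(\Theta)-\frac14\langle C,Z\rangle$.

The Golden-Thompson inequality states that $\mathbf{tr}\,e^{Y-D}\le\mathbf{tr}(e^Ye^{-D})$. Since $0\preceq D\preceq I$ and $1-1/e>5/8$, we have $e^{-D}\preceq I-\frac58D$. Hence $\Phi(Y-D)\le\Phi(Y)-\frac58\langle D,Z\rangle$.

Add these two bounds, and use (12), (13), and $\|\frac14C+\frac58D\|_{\rm op}\le M$:

$$
\Phi(Y-D)\le\Phi(\Theta)-\langle\tfrac14C+\tfrac58D,Z\rangle\le\Phi(\Theta)+\frac1{t(t+1)}.
$$

Because $\Phi(0)=\log n$, every value of the state satisfies $\Phi(\Theta)\le\kappa$, including the value just before a reset. Therefore $\Theta\preceq\kappa I$.

**The amortized inequality.** At any time, let $\mathcal R$ be the set of passes since the last reset. Then $\Theta=-\sum_{t\in\mathcal R}(C_t/4+D_t)$, so for $X\succeq0$,

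$$
-\sum_{t\in\mathcal R}\langle C_t,X\rangle\le4|\mathcal R|\,\|X\|+4\kappa\,\mathbf{tr}\,X.\tag{14}
$$

For a completed block, $|\mathcal R|=T\ge\kappa\omega$, and (7) bounds the right side by $8|\mathcal R|\,\|X\|$. At most one block is incomplete. Summing over blocks gives (4) with $\alpha=8$ and $\rho(X)=4\kappa\,\mathbf{tr}\,X$. Theorem 1 now gives the stated rate.

**Matrix-vector products.** Suppose that $f(X_k)-p^\star\ge\epsilon$. Then $-\langle C_t,X^\star\rangle\ge\beta_t\epsilon$ for all $t<k$. By (14) and (7), the scales of the passes before iteration $k$ in any one block sum to at most $8T\|X^\star\|/\epsilon$. The scale increases only after a pass, so at iteration $k$,

$$
\beta_k\le\max\{\beta_1,\ 16T\|X^\star\|/\epsilon\},\qquad\|\Theta\|_{\rm op}\le T+2\Gamma T\|X^\star\|/\epsilon.
$$

Thus $M=O(T+\Gamma T\|X^\star\|/\epsilon+\beta_1\Gamma)$. The call uses $\tilde O(\sqrt M)$ products, which is (8). $\square$

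**Diagonal instances.** If all gradients and all $B_i$ are diagonal, then $Z$ is diagonal and can be computed directly. Take $y=\mathcal B(Z)$ and $V=Z/\|Z\|$. A pass then implies $\langle-C,Z\rangle<\langle D,Z\rangle$, so (13) holds with $\tilde Z=Z$. The rate therefore holds deterministically.

## C Proof of Theorem 3

**Part (a).** Let $n=2k$. Take the $2n^2$ measurement matrices $(e_i\pm e_j)(e_i\pm e_j)^T$, for $1\le i,j\le n$. For symmetric $H$,

$$
\|\mathcal B(H)\|_2^2=\sum_{i,j}\big(2(H_{ii}+H_{jj})^2+8H_{ij}^2\big)\ge8\|H\|_F^2.
$$

Let $f(X)=\frac12\|\mathcal B(X-I)\|_2^2$ and $\nu=\|\cdot\|_2/\sqrt L$, where $L$ is the maximum of $\|\mathcal B(X)\|_2^2$ over $X\succeq0$ with unit trace. Then (2), (6), and (7) hold, $X^\star=I$, and

$$
L\|X^\star\|^2=8n(n+1)=4k(8k+4).
$$

If $X$ has rank at most $k$, then $\|X-I\|_F^2\ge k$, and so $f(X)\ge4k$. $\square$

**Part (b).** Let $p=2\log n\ge2$ and $\mu=1/(20n^2)$. Given distinct indices $i_1,\dots,i_t$, define

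$$
\psi_t(y)=\max\Big\{0,\ \max_{j\le t}(y_{i_j}-5\mu j)\Big\},\qquad\tilde\psi_t(y)=\min_z\Big\{\psi_t(y+z)+\frac{\|z\|_p^2}{2\mu}\Big\},
$$

$$
h_t(y)=\frac{\mu}{12\log n}\tilde\psi_t(y)+\frac{\sigma^2}4(\mathbf 1^Ty-1)^2,\qquad\nu_t(y)=\max\Big\{\sigma\|y\|_1,\ \max_{j\le t}|y_{i_j}|\Big\}.
$$

The function $\psi_t$ is convex and $1$-Lipschitz in $\|\cdot\|_p$. Hence $\tilde\psi_t$ is convex, every minimizing $z$ has $\|z\|_p\le2\mu$, and

$$
\max\{0,\psi_t-\mu/2\}\le\tilde\psi_t\le\psi_t.
$$

On the $t$th query $y^t$, let $i_t$ index a largest entry of $y^t$ outside $\{i_1,\dots,i_{t-1}\}$, and answer using $h_t$ and $\nu_t$. Treat the diagonal of the output as query number $k+1=n-1$. Let $i_n$ be the remaining index. The instance is $h=h_{n-1}$, $\nu=\nu_{n-1}$. We also write $\psi=\psi_{n-1}$ and $\tilde\psi=\tilde\psi_{n-1}$.

*The answers are consistent.* For $j>t$, we have $y^t_{i_j}\le y^t_{i_t}$. Hence $\nu(y^t)=\nu_t(y^t)$. Since $\nu\ge\nu_t$, a subgradient of $\nu_t$ at $y^t$ is also one of $\nu$. The same comparison shows that $\psi=\psi_t$ within $\ell_\infty$ distance $5\mu/2$ of $y^t$. Therefore $h=h_t$ within distance $\mu/2$ of $y^t$.

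*The instance has $L=1$.* The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth with respect to $\|\cdot\|_p$ [3]. If $z$ is a minimizer for $\tilde\psi(y)$, use $z-u$ as a candidate for $\tilde\psi(y+u)$. This gives a vector $g$ such that

$$
\tilde\psi(y+u)\le\tilde\psi(y)+g^Tu+\frac{p-1}{2\mu}\|u\|_p^2\quad\text{for all }u.
$$

By convexity, $\tilde\psi$ is differentiable at $y$ with gradient $g$. It does not depend on coordinate $i_n$, so in the last term we may replace $u$ by the vector $u'$ with that coordinate set to zero. Since $n^{2/p}=e$, we have $(p-1)\|u'\|_p^2\le6\log n\cdot\nu(u)^2$. Each of the two terms of $h$ thus exceeds its linearization by at most $\nu(u)^2/4$. So (2) holds with $L=1$, and (7) holds with $\omega=1/\sigma$.

*The output has large error.* We have $h\ge0$ and $h(e_{i_n})=0$. Thus $X^\star=e_{i_n}e_{i_n}^T$ is optimal, with trace $1$ and norm $\sigma$. Let $y$ be the diagonal of the output. If $\mathbf 1^Ty\le1/2$, then $h(y)\ge\sigma^2/16$.

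Otherwise, the largest entry of $y$ exceeds $1/(2n)$. It occurs at some $i_j$ with $j\le n-1$, because $y_{i_n}\le y_{i_{n-1}}$. Hence

$$
\tilde\psi(y)\ge\frac1{2n}-5\mu(n-1)-\frac\mu2\ge\frac1{4n},\qquad h(y)\ge\frac1{960n^3\log n}.\qquad\square
$$
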